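# No short convex description for products of ternary credal messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sets propagated in a credal polytree can have exponentially many vertices once the variables have three states. Fagiuoli and Zaffalon asked whether the sets arising with multistate variables nevertheless have a synthetic description. This paper gives a negative answer for descriptions by convex programs, with arbitrary real coefficients and any number of auxiliary variables. No complexity assumption is used. An interval chain of length $n$ is constructed whose ternary message is described by $2n$ linear inequalities, while the joint credal set of two independent copies needs $\Omega((2^n/n)^{2/5})$. The same bound holds for the marginal of a single six-state variable. For every fixed $\rho$, the joint set of $17(\rho+7)$ copies needs size $2^{\Omega(n)}$ even when a semidefinite constraint and arbitrary convex constraints on $\rho$ affine forms are allowed. For accuracy $\varepsilon\ge4^{-n}$, these joint sets need size $(1/\varepsilon)^{\Theta(1)}$ in the respective models. Marginals of a single variable with three to five states are not covered.

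## 1 Introduction

Credal networks are Bayesian networks whose local distributions are only known to lie in convex sets. Updating such a model by messages requires a way to store and combine sets of distributions.

The 2U algorithm of Fagiuoli and Zaffalon [8] does this for polytrees with binary variables. Each message is an interval, whatever the size of the network. In their closing discussion, those authors consider removing loops by clustering, which multiplies the extreme points of several credal sets and takes the convex hull. They observe that with three or more states the number of vertices is no longer bounded. They then ask whether its growth has some regularity that would permit a synthetic description of the sets.

Later work settled the running time of inference, subject to the usual conjectures. Inference is NP-hard in polytrees [7], even with ternary variables [17]. It has a fully polynomial approximation scheme when treewidth and number of states are bounded [18]. These results do not give an unconditional bound on the size of a description. Counting vertices does not give one either. With auxiliary variables, a regular polygon with $2^n$ vertices is described by $O(n)$ linear inequalities, and a disc is approximated within $\varepsilon$ by $O(\log(1/\varepsilon))$ of them [2]. Messages are generated by short recursions in a space of fixed dimension, so a similar compression might be expected for them.

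The size of descriptions with auxiliary variables is known as extension complexity [23,14]. The known lower bounds fall into three groups.

- Explicit polytopes of *growing* dimension need large linear [12] and semidefinite [16] programs. Such bounds do not pass to projections of fixed dimension.
- In fixed dimension, large lower bounds follow from counting or from generic choice of the vertices [13,4,15]. These arguments need about as many free parameters as the bound to be proved. The networks considered here have $O(n)$ parameters.
- Certain curved bodies have no *exact* description by small cones [10,1,21] or by semidefinite programs [22,11]. This does not bound the size needed for a polytope, which always has some finite description.

This paper proves exponential lower bounds for explicit sets of fixed dimension. The sets arise in polytrees with at most three states per variable, a fixed list of tables and no evidence. Their only imprecision is an arbitrarily narrow interval on each binary root. Each message has a short description, but one clustering step destroys all short linear descriptions. A constant number of steps also destroys those by second-order cone, geometric and semidefinite programs. To the author's knowledge, no earlier bound for explicit polytopes of fixed dimension is exponential in the bit length of their vertices.

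The main new step concerns the auxiliary variables, whose values may depend on the described point in a completely irregular way. Averaging them over a suitable family of parallel affine subspaces makes that dependence smooth, at a cost polynomial in the size of the description. Scheiderer's obstruction [22] can then be made quantitative. The smoothing effect of such averages is classical in harmonic analysis [9].

Section 2 fixes the notation and section 3 constructs the networks. Section 4 proves the lower bounds for two limiting convex bodies, and section 5 transfers them to the networks. Section 6 gives a small example and section 7 discusses the scope of the results. The appendix proves four auxiliary lemmas.

## 2 Definitions and Notations

A credal network assigns a polytope of distributions to each node of a directed acyclic graph and each configuration of its parents. Choosing one element from every polytope gives a Bayesian network. For a set of variables $W$, let $K(W)$ be the convex hull of the resulting marginals on $W$. Marginals are affine in each local choice, so it suffices to choose vertices [8]. In a polytree without evidence, $K(X)$ is the message that $X$ sends to its children.

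For convex sets $K_1,\dots,K_c$, write
$$K_1\otimes\dots\otimes K_c=\operatorname{conv}\{p_1\otimes\dots\otimes p_c:\ p_i\in K_i\}.$$
This is the credal set of a cluster of variables that lie in disjoint ancestral subnetworks.

**Definition 1** A *description* of arity $\rho\ge1$ and size $r\ge2$ of a set $S$ is a representation $S=\varphi(\mathcal F)$ with
$$\mathcal F=\{w\in\mathbb R^d:\ L_0(w)\succeq0,\quad L_i(w)\in C_i\ \ (i=1,\dots,r)\}.$$
Here $\varphi,L_0,\dots,L_r$ are affine maps, the values of $L_0$ are symmetric matrices of order at most $r$, and the $C_i\subseteq\mathbb R^\rho$ are arbitrary convex sets. The description is *linear* if $L_0$ is absent and each $C_i$ is $[0,\infty)$.

The number $d$ and the coefficients are unrestricted. Linear equations are free, since they can be eliminated. Arity 2 already allows any polygon, and hence any ternary message, as a single constraint. Arity 3 includes the three-dimensional second-order and exponential cones, from which second-order cone programs and convex geometric programs are built.

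Two sets are *$\varepsilon$-close* if every point of either is within $\varepsilon$ of a point of the other in the maximum norm.

Let $\mathcal Q_c$ be the space of polynomials in $c$ variables with degree at most 2 in each variable. Let $\|f\|$ be the sum of the absolute values of the coefficients of $f$. Define
$$M_c=\operatorname{conv}\Big\{\bigotimes_{i=1}^c(1,z_i,z_i^2):z\in[0,1]^c\Big\},$$
$$V=\operatorname{conv}\{(1,x,y,x^2,xy,y^2):x,y\in[0,1]\}.$$
The symbol $|\cdot|$ denotes the Euclidean norm of a vector or the Frobenius norm of a matrix, and $\langle\cdot,\cdot\rangle$ is the associated inner product. A *step function* is constant on each cell of a finite partition of the cube into boxes of positive volume.

## 3 Design of the Networks

### 3.1 A Ternary Chain

Fix $0<\delta\le1/2$ and put $l=1/2-\delta$. The chain has binary roots $D_1,\dots,D_n$ with
$$P[D_t=1]\in[1/2-\delta,\ 1/2+\delta],$$
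and ternary variables $X_0,\dots,X_n$. The variable $X_0$ is binomial with parameters $2$ and $l$. For $t\ge1$, the parents of $X_t$ are $X_{t-1}$ and $D_t$, and its distribution is given in table 1.

*Table 1. Distribution of $X_t$ on $\{0,1,2\}$*

| $X_{t-1}$ | $D_t=0$ | $D_t=1$ |
|---|---|---|
| 0 | $(1,0,0)$ | $(1/4,1/2,1/4)$ |
| 1 | $(1/2,1/2,0)$ | $(0,1/2,1/2)$ |
| 2 | $(1/4,1/2,1/4)$ | $(0,0,1)$ |

Thus $X_t$ counts the ones among two bits. At each step, each bit is independently kept or overwritten by $D_t$, with equal probabilities. Put $K_n=K(X_n)$ and
$$Z_n=\{j/(2^n-1):j=0,\dots,2^n-1\}.$$

**Lemma 2** There is an invertible linear map $T_n$ such that
$$T_nK_n=\operatorname{conv}\{(1,z,z^2):z\in Z_n\}.$$
The norms of $T_n$ and $T_n^{-1}$ are bounded in terms of $\delta$ alone.

**PROOF.** Write $p_t=P[D_t=1]$, $m_t=E[X_t]/2$ and $\mu_t=P[X_t=2]$. Then
$$m_t=\frac{m_{t-1}+p_t}{2},\qquad \mu_t=\frac{\mu_{t-1}}4+\frac{m_{t-1}p_t}2+\frac{p_t}4,$$
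and therefore
$$\mu_t-m_t^2=\frac{\mu_{t-1}-m_{t-1}^2}{4}+\frac{p_t(1-p_t)}4.$$
The last term has the same value at both ends of the interval for $p_t$. Hence every choice of endpoints gives $\mu_n=m_n^2+\kappa_n$, for one constant $\kappa_n\in[0,1/12]$. As the endpoints vary,
$$m_n=l+2\delta(1-2^{-n})z,$$
where $z$ runs through $Z_n$. The vector $(1,m_n,\mu_n)$ is a fixed invertible linear function of the distribution of $X_n$. Solving the last two relations for $z$ and $z^2$ gives $T_n$. ∎

### 3.2 Description of One Message

The polygon $K_n$ has $2^n$ vertices, but it is very regular. The following reflection construction is known [2,3] and is recalled for comparison with the lower bounds.

**Lemma 3** $K_n$ has a linear description of size $2n$.

**PROOF.** Let $\Pi_0=\{(0,0)\}$. Let $\Pi_k$ consist of the points $(a,b)$ for which some $(a',b')\in\Pi_{k-1}$ satisfies
$$|a|\le a'+2^{k-1},\qquad b=b'+2^ka'+4^{k-1}. \tag{1}$$
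The affine map $(a',b')\mapsto(a'+2^{k-1},b)$ preserves the parabola $b=a^2$. By induction, it takes $\Pi_{k-1}$ to the hull of the points $(j,j^2)$ with $j$ odd and $0<j<2^k$. Condition (1) joins each point of this hull to its mirror image, and it defines a convex set. So $\Pi_k$ is the hull of the points $(j,j^2)$ with $j$ odd and $|j|<2^k$. By lemma 2, $K_n$ is an affine image of $\Pi_n$. Each step uses two inequalities. ∎

### 3.3 Clusters

Take $c$ disjoint copies of the chain. The joint credal set of their last variables is $K_n^{\otimes c}$. The copies can be joined into one polytree by $c-1$ binary descendants with two parents each, which leaves this set unchanged. If the descendants instead record the states of their parents, $K_n^{\otimes c}$ becomes the message of a single variable with $3^c$ states.

For two copies, ending in $X$ and $X'$, six states will be enough. Let $Y$ be a common child whose first five states have conditional probabilities
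$$\frac15\Big(\frac X2,\ \frac{X'}2,\ \mathbf 1_{X=2},\ \frac{XX'}4,\ \mathbf 1_{X'=2}\Big). \tag{2}$$
The sixth state takes the remaining probability.

## 4 Lower Bounds

### 4.1 From Descriptions to Decompositions

A description expresses every valid inequality as a sum of nonnegative terms, one for each constraint [23,14]. The next lemma states the approximate form needed here. The normalization of the matrices is a version of the rescaling in [4].

**Lemma 4** Let $0<\varepsilon\le1$.

(a) Suppose that a set $\varepsilon$-close to $V$ has a linear description of size $r$. Then there are nonnegative step functions $\beta_0,\dots,\beta_r$ on $[0,1]^2$ with the following property. For every quadratic polynomial $f$ that is nonnegative on the square, there are numbers $a_i\ge0$ with $|f-\sum_ia_i\beta_i|\le3\varepsilon\|f\|$ on the square.

(b) Suppose that a set $\varepsilon$-close to $M_c$ has a description of arity $\rho$ and size $r$. Then there are step functions $B,b_1,\dots,b_r$ on $[0,1]^c$ such that:

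- $B(z)$ is positive semidefinite of order at most $r$, and $\operatorname{tr}B(z)\le r$;
- $b_i(z)\in\mathbb R^{\rho+1}$ and $\int|b_i|^2\le\rho+1$;
- for every $f\in\mathcal Q_c$ that is nonnegative on the cube, there are $A\succeq0$ and vectors $a_i$, with $\operatorname{tr}A\le4\|f\|$ and $|a_i|\le4\|f\|$, for which every $\langle a_i,b_i(z)\rangle$ is nonnegative and
$$\Big|f(z)-\langle A,B(z)\rangle-\sum_i\langle a_i,b_i(z)\rangle\Big|\le3\varepsilon\|f\|\qquad(z\in[0,1]^c). \tag{3}$$

The proof is in the appendix.

### 4.2 Linear Descriptions

**Theorem 5** For $0<\varepsilon\le1/9$, every linear description of a set $\varepsilon$-close to $V$ has size $\Omega\big((\varepsilon\log^2(1/\varepsilon))^{-1/5}\big)$.

The proof compares a line with a nearby parallel line. A fixed subset of the square meets most such pairs in nearly equal lengths, whereas a description must distinguish the two lines in every pair. Similar comparisons of incidences at different scales are used for Heilbronn's triangle problem [6].

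**PROOF.** For a bounded Borel function $g$ supported in the square, put $Rg(u,b)=\int g(x,ux+b)\,dx$. Let $\hat g(x,\xi)$ be the Fourier transform of $g$ in its second variable. The transform of $Rg$ in $b$ is $\int\hat g(x,\xi)e^{2\pi i\xi ux}dx$. Plancherel's identity, first in $b$ and then in $u$, gives for $\Delta>0$
$$\begin{aligned}\iint_{\mathbb R^2}|Rg(u,b+\Delta)-Rg(u,b)|^2\,du\,db&=\iint\frac{|e^{2\pi i\xi\Delta}-1|^2}{|\xi|}\,|\hat g(x,\xi)|^2\,dx\,d\xi\\&\le4\pi\Delta\int g^2.\end{aligned} \tag{4}$$

Take the functions of lemma 4(a). Discard those that vanish identically, and scale the others to have maximum 1. Put
$$k=r+1,\qquad\alpha=9\varepsilon,\qquad\Delta=\sqrt{3k\alpha}.$$
If $\Delta>1/3$, then $k>1/(27\alpha)$ and the theorem holds. Assume therefore that $\Delta\le1/3$.

Fix $u,b\in[0,1/3]$ and let $f=(y-ux-b)^2$. Then $\|f\|\le3$, so there are $a_i\ge0$ with $|f-\sum a_i\beta_i|\le\alpha$. Since $f\le1$ on the square, each $a_i$ is at most 2.

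On the line $y=ux+b$, every term satisfies $a_i\beta_i\le\alpha$. The shifted line $y=ux+b+\Delta$ also stays in the square for $0\le x\le1$. On it,
$$\sum_ia_i\beta_i\ge\Delta^2-\alpha\ge2k\alpha.$$
Let $\ell_i$ be the measure of the set of $x$ for which $a_i\beta_i\ge2\alpha$ on the shifted line. Then $\sum\ell_i\ge1$, and so $\sum\ell_i^2\ge1/k$.

Let $g_{i,\theta}$ be the indicator of $\{\beta_i>\theta\}$. If $\ell_i>0$, the interval $[\alpha/a_i,2\alpha/a_i)$ is contained in $[\alpha/2,1]$. For $\theta$ in that interval,
$$Rg_{i,\theta}(u,b)=0,\qquad Rg_{i,\theta}(u,b+\Delta)\ge\ell_i.$$
Consequently
$$\sum_i\int_{\alpha/2}^1|Rg_{i,\theta}(u,b+\Delta)-Rg_{i,\theta}(u,b)|^2\,\frac{d\theta}\theta\ \ge\ \frac{\ln2}k.$$
The functions $g_{i,\theta}$ do not depend on $(u,b)$. Integrating over $[0,1/3]^2$ and using (4) gives
$$\frac{\ln 2}{9k}\le4\pi k\sqrt{3k\alpha}\,\ln(2/\alpha),$$
which is the claimed bound. ∎

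### 4.3 Smoothing and Generic Points

Squares are easily represented by a semidefinite constraint, so the general case needs a different argument. It uses three lemmas, all proved in the appendix.

For the first, write a point of $\mathbb R^{17q}$ as $(y,v)$, where $y\in\mathbb R^q$ and $v=(v_1,\dots,v_q)$ with $v_j\in\mathbb R^{16}$. For $u$ of the same shape as $v$, put
$$u\cdot v=(\langle u_1,v_1\rangle,\dots,\langle u_q,v_q\rangle).$$

**Lemma 6** Let $H$ be a step function from $[0,1]^{17q}$ to a Euclidean space, extended by zero outside the cube. There is $u\in[0,1/32]^{16q}$ such that
$$H_u(y)=\int_{[0,1]^{16q}}H(y+u\cdot v,v)\,dv$$
agrees almost everywhere with a $C^7$ function whose derivatives of order $0$ to $7$ are bounded by $C_q\|H\|_{L^2}$. The constant $C_q$ depends only on $q$.

**Lemma 7** Let $p_1,\dots,p_J$ be nonzero real polynomials of degree at most $D\ge1$ in $d$ variables. There is $x\in[0,1/2]^d$ such that
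$$p_j(x)\ne0,\qquad|\partial^\alpha p_j(x)|\le\Lambda^{|\alpha|}|p_j(x)|$$
for every $j$ and every multi-index $\alpha$. Here $|\alpha|$ is the order of $\alpha$, and $\Lambda=C_dJ(D+1)^{d+2}$ with $C_d$ depending only on $d$.

**Lemma 8** Fix $h\le q$ and let $r\ge2$. Let $W_1,\dots,W_r$ be spaces of polynomials of degree at most 6 in $q$ variables, each of dimension at most $h$. There are points $x^1,\dots,x^h\in[0,1]^q$ such that every $p\in W_1\cup\dots\cup W_r$ satisfies
$$\max_{[0,1]^q}|p|\le r^{O(1)}\max_j|p(x^j)|.$$
The exponent depends only on $q$.

One further fact is taken from Choi [5]. With indices modulo 3, the polynomial
$$\chi(s,t)=\sum_{i=1}^3\big(s_i^2t_i^2+2s_i^2t_{i+1}^2-2s_is_{i+1}t_it_{i+1}\big)$$
is nonnegative on $\mathbb R^6$ and is not a sum of squares of bilinear forms. It is then not a sum of squares of any polynomials: comparing highest and lowest degrees in $s$, and in $t$, would force them to be bilinear.

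The sums of squares of polynomials of degree at most 26 form a closed set. Indeed, in an orthonormal basis for $L^2([0,1]^6)$, such a sum has a positive semidefinite Gram matrix whose trace is its integral. Hence there is an absolute constant $\kappa>0$ such that
$$\max_{[0,1]^6}\big|\chi-|\Psi|^2\big|\ge\kappa \tag{5}$$
for every vector $\Psi$, of any length, of real polynomials of degree at most 26.

### 4.4 General Descriptions

**Theorem 9** For every $\rho\ge1$ there is $\gamma>0$ with the following property. If $c=17(\rho+7)$ and $0<\varepsilon\le1$, every description of arity $\rho$ of a set $\varepsilon$-close to $M_c$ has size at least $\varepsilon^{-\gamma}$.

**PROOF.** Let $r$ be the size, and put
$$h=\rho+1,\qquad q=6+h,\qquad\eta=\varepsilon^{1/7},\qquad\tau=\eta^{1/8}.$$
All implicit constants depend only on $\rho$. Since $r\ge2$, constant factors can be absorbed in $r^{O(1)}$. It is enough to prove that $1/\tau\le r^{O(1)}$, and it can be assumed that $\tau\le1/2$.

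*Step 1: a smooth decomposition.* Take the functions of lemma 4(b) and let $H=(B,b_1,\dots,b_r)$. Then $\|H\|_{L^2}=O(r)$. Choose $u$ by lemma 6, and call the resulting $C^7$ function $(\bar B,\bar b_1,\dots,\bar b_r)$. Its derivatives up to order 7 are $O(r)$.

Let $F\in\mathcal Q_q$ be nonnegative on $\mathbb R^q$, with $\|F\|=O(1)$. Define
$$f(y,v)=F(y-u\cdot v).$$
Each variable occurs in only one coordinate of $y-u\cdot v$. Hence $f\in\mathcal Q_c$, with $f\ge0$ and $\|f\|=O(1)$.

For $y\in[0,1/2]^q$ and $v\in[0,1]^{16q}$, the point $(y+u\cdot v,v)$ lies in the unit cube, and $f$ has the value $F(y)$ there. Averaging (3) over $v$ gives
$$F(y)=\langle A,\bar B(y)\rangle+\sum_i\langle a_i,\bar b_i(y)\rangle+O(\eta^7). \tag{6}$$
Moreover $\bar B(y)\succeq0$, and each inner product in (6) is nonnegative. These statements hold almost everywhere on $[0,1/2]^q$, and therefore everywhere on it by continuity. Only $A$ and the $a_i$ depend on $F$. They satisfy $A\succeq0$, $\operatorname{tr}A=O(1)$ and $|a_i|=O(1)$.

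*Step 2: a polynomial decomposition.* Substitute $y=\eta x$ with $x\in[0,1]^q$. Let $P_i(x)$ be the Taylor polynomial of degree 6 of $\bar b_i(\eta x)$ at the origin. Its error on the cube is $O(r\eta^7)$.

Let $Q(x)$ be the corresponding Taylor polynomial of $\bar B(\eta x)$, plus a multiple of the identity, of size $O(r\eta^7)$, that exceeds the error. Then $Q$ is positive definite on the cube and $\operatorname{tr}Q=O(r^2)$. It differs from $\bar B(\eta x)$ by $O(r\eta^7)$ in operator norm.

Let $W_i$ be the span of the coordinates of $P_i$, and choose $x^1,\dots,x^h$ by lemma 8.

*Step 3: removal of the constraints of bounded arity.* Write $x=(\zeta,\zeta')$ with $\zeta\in\mathbb R^6$ and $\zeta'\in\mathbb R^h$. Any $h$ points of $\mathbb R^h$ lie on a hyperplane. So there is an affine function $\lambda(\zeta')$, with gradient of length 1, that vanishes at the $\zeta'$-parts of $x^1,\dots,x^h$.

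For any $\zeta^*\in[0,1/2]^6$, consider
$$G(x)=\chi(\zeta-\zeta^*)\,\lambda(\zeta')^2.$$
This is a nonnegative element of $\mathcal Q_q$ of total degree 6, with bounded coefficients. Thus (6) applies to $F(y)=\eta^6G(y/\eta)$.

Since $G(x^j)=0$ and the terms of (6) are nonnegative, each of them is $O(\eta^7)$ at $y=\eta x^j$. It follows that $\langle a_i,P_i(x^j)\rangle=O(r\eta^7)$ for all $i$ and $j$. By lemma 8, $|\langle a_i,P_i\rangle|\le r^{O(1)}\eta^7$ on the whole cube. Equation (6) now reduces to
$$|\eta^6G(x)-\langle A,Q(x)\rangle|\le r^{O(1)}\eta^7.$$

The range of $\lambda$ on $[0,1]^h$ has length at least 1. Fix $\zeta'_0$ in that cube with $|\lambda(\zeta'_0)|\ge1/2$, and put $Q_0(\zeta)=Q(\zeta,\zeta'_0)$. The matrix polynomial $Q_0$ does not depend on $\zeta^*$.

Dividing by $\eta^6\lambda(\zeta_0')^2$ shows that for every $\zeta^*\in[0,1/2]^6$ there is $A^*\succeq0$ such that
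$$\operatorname{tr}A^*=O(\eta^{-6}),\qquad|\chi(\zeta-\zeta^*)-\langle A^*,Q_0(\zeta)\rangle|\le r^{O(1)}\eta\quad(\zeta\in[0,1]^6). \tag{7}$$
If the matrices have order zero, (7) already gives $1/\eta\le r^{O(1)}$. Assume from now on that their order is positive.

*Step 4: an analytic square root.* The Cholesky factorization $Q_0=LL^{\mathsf T}$ has entries
$$L_{ij}=\frac{N_{ij}}{\sqrt{E_{j-1}E_j}}\qquad(i\ge j).$$
Here $E_j>0$ is the leading principal minor of order $j$, and $E_0=1$. The minor $N_{ij}$ has rows $1,\dots,j-1,i$ and columns $1,\dots,j$. These are $O(r^2)$ polynomials of degree at most $6r$ in six variables.

Choose $\zeta^*$ by applying lemma 7 to the nonzero ones. Then $\Lambda\le r^{O(1)}$. Put $\sigma=1/(20\Lambda)$. For each of these polynomials $p$, and for complex $\zeta$ with all $|\zeta_i|\le\sigma$, Taylor's formula gives
$$\Big|\frac{p(\zeta^*+\zeta)}{p(\zeta^*)}-1\Big|\le e^{6\Lambda\sigma}-1<\frac12.$$
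Hence $L(\zeta^*+\zeta)$ extends holomorphically to this polydisc, with $|L_{ij}(\zeta^*+\zeta)|\le3|L_{ij}(\zeta^*)|$. Also $|L(\zeta^*)|^2=\operatorname{tr}Q_0(\zeta^*)=O(r^2)$.

Take $A^*$ from (7) for this $\zeta^*$, and define
$$\Phi(\zeta)=(A^*)^{1/2}L(\zeta^*+\zeta).$$
On the polydisc,
$$|\Phi|=O(r\eta^{-3})=O(r\tau^{-24}). \tag{8}$$

*Step 5: a sum of squares.* If $\tau>\sigma/2$, then $1/\tau\le r^{O(1)}$ and the proof is complete. Assume $\tau\le\sigma/2$ and let $\zeta\in[0,1]^6$.

The point $\zeta^*+\tau\zeta$ lies in the unit cube, and $|\Phi(\tau\zeta)|^2=\langle A^*,Q_0(\zeta^*+\tau\zeta)\rangle$. Since $\chi$ is homogeneous of degree 4 and $\eta=\tau^8$, (7) gives
$$\big|\chi(\zeta)-|\tau^{-2}\Phi(\tau\zeta)|^2\big|\le r^{O(1)}\tau^4. \tag{9}$$
Let $\Psi$ be the Taylor polynomial of degree 26 of $\zeta\mapsto\tau^{-2}\Phi(\tau\zeta)$ at the origin. Its coefficients are real. Apply Cauchy's estimate to $t\mapsto\Phi(t\zeta)$ on $|t|\le\sigma$. By (8),
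$$|\Psi(\zeta)-\tau^{-2}\Phi(\tau\zeta)|=O\big(r\tau^{-26}(\tau/\sigma)^{27}\big)\le r^{O(1)}\tau.$$
By (9), $|\tau^{-2}\Phi(\tau\zeta)|\le r^{O(1)}$. Combining these estimates gives $\big|\chi-|\Psi|^2\big|\le r^{O(1)}\tau$ on $[0,1]^6$. Inequality (5) then yields $1/\tau\le r^{O(1)}$. Since $\tau=\varepsilon^{1/56}$, the theorem follows. ∎

## 5 Size of the Credal Sets

**Theorem 10** Fix $0<\delta\le1/2$. Let $n\ge1$ and $0\le\varepsilon\le1/4$, and put $\bar\varepsilon=\varepsilon+4^{-n}$.

(a) Every linear description of a set $\varepsilon$-close to $K_n\otimes K_n$, or to the six-state marginal $K(Y)$, has size
$$\Omega\big((\bar\varepsilon\log^2(1/\bar\varepsilon))^{-1/5}\big).$$
In particular, exact linear descriptions have size $\Omega((2^n/n)^{2/5})$.

(b) Fix $\rho\ge1$ and let $c=17(\rho+7)$. Every description of arity $\rho$ of a set $\varepsilon$-close to $K_n^{\otimes c}$ has size $\Omega(\bar\varepsilon^{\,-\gamma})$, where $\gamma>0$ depends only on $\rho$. In particular, exact descriptions have size $2^{\Omega(n)}$.

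(c) For every fixed $c$, some set $\varepsilon$-close to $K_n^{\otimes c}$ has a linear description of size $O(\bar\varepsilon^{\,-c/2})$.

The implicit constants depend only on $\delta$, $\rho$ and $c$.

**PROOF.** A chord of the parabola $(z,z^2)$ over an interval of length $g$ lies within $g^2/4$ of the parabola. The mesh of $Z_n$ is at most $2^{1-n}$. By lemma 2, every point $(1,z,z^2)$ with $z\in[0,1]$ is therefore within $4^{-n}$ of $T_nK_n$.

All coordinates lie in $[0,1]$, so the errors add under tensor products. Thus $T_n^{\otimes c}K_n^{\otimes c}$ is contained in $M_c$ and is $c4^{-n}$-close to it. It follows that $T_n^{\otimes c}$ takes any set $\varepsilon$-close to $K_n^{\otimes c}$ to a set $O(\bar\varepsilon)$-close to $M_c$. Linear maps preserve the size and arity of a description. Theorem 9 gives (b) for small $\bar\varepsilon$, and the other values are absorbed in the constant.

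Since $V$ is a coordinate projection of $M_2$, theorem 5 gives (a) for $K_n\otimes K_n$. By (2), the distribution of $Y$ determines $(1,m_n,m_n',\mu_n,m_nm_n',\mu_n')$ linearly. The relations in the proof of lemma 2 turn this vector into $(1,z,z',z^2,zz',z'^2)$ by a linear map of bounded norm. So the same argument applies to $K(Y)$.

For (c), list the vertices and use one nonnegative weight for each. If $\varepsilon\le4^{-n}$, use all $2^{cn}$ products. Otherwise, use a subgrid of $Z_n$ with $O(\varepsilon^{-1/2})$ points that contains both endpoints. The chord estimate and the bound on $T_n^{-1}$ give the required accuracy. ∎

The least size of an exact description is therefore $2^{\Theta(n)}$ in both (a) and (b). Up to a constant factor in the exponent, listing vertices is optimal.

## 6 A Numerical Example

Take $\delta=.1$ and $n=2$. Both roots have the interval $[.4,.6]$, and $X_0$ has distribution $(.36,.48,.16)$. The four vertices of $K_2$ are given in table 2.

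*Table 2. Vertices of the message*

| $p_1$ | $p_2$ | $m_2$ | Distribution of $X_2$ |
|---|---|---|---|
| .4 | .4 | .40 | $(.435,\ .33,\ .235)$ |
| .6 | .4 | .45 | $(.3775,\ .345,\ .2775)$ |
| .4 | .6 | .50 | $(.325,\ .35,\ .325)$ |
| .6 | .6 | .55 | $(.2775,\ .345,\ .3775)$ |

All four satisfy $\mu_2=m_2^2+.075$. Lemma 3 describes their hull by
$$|a_1|\le1,\qquad|a_2|\le a_1+2,$$
$$m_2=.475+.025\,a_2,\qquad\mu_2=.30375+.02375\,a_2+.0025\,a_1.$$
Each further step of the chain doubles the number of vertices and adds two inequalities. By theorem 10(a), no recursion of polynomial size can do the same for the cluster of two such chains.

## 7 Discussion

In a binary polytree, a cluster of $c$ independent messages has at most $2^c$ vertices, regardless of the size of the network. With three states, a cluster of two messages may already need exponentially many linear inequalities. This happens in chains that repeat one table, have arbitrarily narrow intervals, and send messages with short descriptions. An exact extension of 2U to all polytrees with a bounded number of states therefore cannot store its messages as convex programs of polynomial size and bounded arity.

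The approximate bounds complement the scheme in [18], which keeps lists of points whose length is polynomial in $1/\varepsilon$. By theorem 10, replacing such lists with convex programs cannot in general make the size of an $\varepsilon$-accurate message polylogarithmic in $1/\varepsilon$. This is a geometric obstruction rather than a form of NP-hardness. Optimization over $M_c$ is polynomial optimization in a fixed number of variables, which can be carried out in time polynomial in $\log(1/\varepsilon)$ and the input length [19].

Two consequences do not involve credal networks.

- The polytopes $T_n^{\otimes c}K_n^{\otimes c}$ are explicit, have fixed dimension, and have vertices of $O(n)$ bits. For $c=136$, their semidefinite extension complexity is at least a fixed positive power of their number of vertices.
- The logarithmic approximation of the second-order cone in [2] has no analogue for $3\times3$ positive semidefinite matrices of trace one. To see this, apply the proof of lemma 4(a) to the matrices $(1,x,y)^{\mathsf T}(1,x,y)/(1+x^2+y^2)$ and to the squares used in theorem 5. Multiplying each $\beta_i$ by $1+x^2+y^2$ gives the same decomposition with at most three times the error. Hence $\Omega((\varepsilon\log^2(1/\varepsilon))^{-1/5})$ linear inequalities are needed.

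The results have the following limits.

- They concern convex descriptions of a whole credal set. They do not cover programs whose constraints depend on the query, or nonconvex formulations such as the network itself.
- The linear bound needs two ternary variables or one variable with six states. An unconditional superpolynomial bound for one variable with three, four or five states is not obtained.
- The number of copies and the exponent $\gamma$ in theorem 9 have not been optimized. The least number of ternary messages whose product defeats semidefinite descriptions is left open.

## 8 Appendix

**Proof of Lemma 4.** Let $S=\varphi(\mathcal F)$ be the described set. Let $\nu(z)$ be the vector of monomials that defines $M_c$ or $V$. By uniform continuity there is a step function $w(z)\in\mathcal F$ such that $\varphi(w(z))$ is within $2\varepsilon$ of $\nu(z)$.

Regard a nonnegative polynomial $f$ as a linear functional on vectors of monomials. The affine function
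$$g(w)=f(\varphi(w))+\varepsilon\|f\|$$
is nonnegative on $\mathcal F$, and
$$|g(w(z))-f(z)|\le3\varepsilon\|f\|,\qquad g(w(z))\le4\|f\|. \tag{10}$$

For (a), Farkas' lemma gives $g=a_0+\sum a_iL_i$ with nonnegative coefficients. Take $\beta_0=1$ and $\beta_i(z)=L_i(w(z))$.

For (b), restrict all maps to the affine hull of $\mathcal F$. Restrict the matrices $L_0(w)$ to the sum of their ranges over $w\in\mathcal F$. This leaves the constraint unchanged on the affine hull. It also makes $L_0(w)$ positive definite for some $w\in\mathcal F$, namely a suitable finite average.

Let $\mathcal F_i$ be the set defined by the $i$-th constraint alone. These convex sets have a common interior point in the affine hull. The support function of their intersection is then the infimal convolution of their support functions, and the infimum is attained [20, corollary 16.4.1]. Hence
$$g=g_0+\dots+g_r,$$
where $g_i$ is affine and nonnegative on $\mathcal F_i$. Semidefinite duality under strict feasibility gives $g_0=\langle A,L_0\rangle+a$, with $A\succeq0$ and $a\ge0$. Add the constant $a$ to $g_1$.

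For $i\ge1$, the set $\mathcal F_i$ is invariant under the kernel of the linear part of $L_i$. Being nonnegative on $\mathcal F_i$, the function $g_i$ is constant along that kernel, so it is an affine function of $L_i$. Thus $g_i(w(z))$ belongs to a space of step functions of dimension at most $\rho+1$, which does not depend on $f$. Let $b_i$ list an $L^2$-orthonormal basis of this space, padded with zeros. Then $g_i(w(z))=\langle a_i,b_i(z)\rangle$, and (10) gives $|a_i|\le4\|f\|$.

Finally, put $B(z)=L_0(w(z))$, and restrict $B$ and $A$ to the sum of the ranges of the finitely many values of $B$. Choose a matrix of largest determinant in the convex hull of those values. Apply a congruence that makes it the identity, and apply the inverse transposed congruence to $A$. First-order optimality of the determinant gives $\operatorname{tr}(B(z)-I)\le0$, so $\operatorname{tr}B(z)\le r$. Since $I$ is a convex combination of values of $B$, (10) gives $\operatorname{tr}A=\langle A,I\rangle\le4\|f\|$. ∎

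**Proof of Lemma 6.** Let $\hat H(\xi,v)$ be the Fourier transform of $H$ in $y$. Then
$$\widehat{H_u}(\xi)=\int\hat H(\xi,v)\prod_{j=1}^qe^{2\pi i\xi_j\langle u_j,v_j\rangle}\,dv.$$
Consider the operator with kernel $e^{2\pi i\xi_j\langle u_j,v_j\rangle}$ from $L^2([0,1]^{16})$ to $L^2([0,1/32]^{16})$. Its squared norm is at most 1 by the Cauchy–Schwarz inequality. It is also at most $|\xi_j|^{-16}$ by Plancherel's identity.

Put $\omega(\xi)=\prod_j\max(1,|\xi_j|)$ and $U=[0,1/32]^{16q}$. Apply the bound to each of the $q$ blocks, sum over the coordinates of $H$, and integrate in $\xi$. This gives
$$\int_U\int\omega(\xi)^{16}\,|\widehat{H_u}(\xi)|^2\,d\xi\,du\le\|H\|_{L^2}^2.$$
For some $u$, the inner integral is at most $\|H\|_{L^2}^2/\operatorname{vol}U$. Since $\int\omega^{-2}=4^q$, the Cauchy–Schwarz inequality gives
$$\int\omega^7\,|\widehat{H_u}|\le2^q(\operatorname{vol}U)^{-1/2}\|H\|_{L^2}.$$
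Every monomial in $\xi$ of degree at most 7 is bounded in absolute value by $\omega^7$. Fourier inversion and differentiation under the integral complete the proof. ∎

**Proof of Lemma 7.** Consider a nonzero polynomial $p$ of degree at most $D$ and a coordinate direction $i$. On almost every line in that direction, $p$ is a nonzero polynomial with at most $D$ complex roots. Outside a set of length at most $2Ds$, the distance to each root exceeds $s$. There,
$$p\ne0,\qquad|\partial_ip|\le(D/s)|p|.$$
The exceptional subset of $[0,1]^d$ therefore has measure at most $2Ds$.

Apply this in every direction to all nonzero derivatives of the $p_j$, including those of order zero. There are at most $J(D+1)^d$ of them. With
$$s^{-1}=2^{d+2}\,dDJ(D+1)^d,$$
the total exceptional measure is at most $2^{-d-1}$. Some point of $[0,1/2]^d$ avoids all the exceptional sets. Induction on $|\alpha|$ gives the claim at that point, for any $\Lambda\ge D/s$. ∎

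**Proof of Lemma 8.** Enlarge each $W_i$ to dimension exactly $h$. Choose a basis $e_{i1},\dots,e_{ih}$ that is orthonormal in $L^2([0,1]^q)$. These polynomials are bounded on the cube by a constant, since they are unit vectors in a fixed finite-dimensional space. Put
$$\Delta_i(x^1,\dots,x^h)=\det\big(e_{ia}(x^b)\big)_{a,b}.$$
This polynomial has degree at most $6h$ in $qh$ variables. Orthonormality gives $\int\Delta_i^2=h!$, so $\max|\Delta_i|\ge1$ on the cube.

Apply lemma 7 to $\Delta_1,\dots,\Delta_r$, with $\Lambda=O(r)$. Taylor expansion at the resulting point $(x^1,\dots,x^h)$ gives
$$1\le\max|\Delta_i|\le O(r^{6h})\,|\Delta_i(x^1,\dots,x^h)|.$$
By Cramer's rule, the coefficients of any $p\in W_i$ in the chosen basis are $O(r^{6h})\max_j|p(x^j)|$. The claim follows. ∎
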